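# Limits of Incremental Value-Function Approximations for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental linear-function method bounds the value function of a partially observable Markov decision process (POMDP) from below by repeatedly adding linear functions computed at a fixed grid of beliefs. It converges because its values increase and are bounded. We ask what it converges to, and give two answers. First, for every grid and all transition probabilities outside an algebraic hypersurface, the limiting values on the grid are those of a finite-state controller, whatever the rewards and the order of updates. For almost every model and grid, the linear functions themselves converge, and a new stopping test certifies the distance to the limit. Second, on the exceptional set the limit can be any supremum of a bounded computable sequence of rationals, already with ten states and two grid points. Thus no algorithm can approximate the limit in general, although the optimal value that it bounds can always be approximated.

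## 1. Introduction

Planning under partial observability is expensive, and practical planners concentrate their effort on a small set of beliefs. Consider a robot that has collected a few hundred beliefs about its position. Its planner visits them repeatedly. At each visit it builds the best plan that takes one action and then continues with plans found earlier. Old plans are kept, so the estimated values never fall. Eventually the improvements become small and the planner is stopped.

This is the *incremental linear-function method* of Hauskrecht (2000, Section 4.7.1). Its update also maintains the lower bound in heuristic search value iteration (Smith & Simmons, 2005), and a close variant is used in Perseus (Spaan & Vlassis, 2005). Hauskrecht observed that every update adds one memory state to a finite-state controller, and that the values converge while the controller keeps growing.

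It is natural to ask whether this growth is essential. *Is the limit itself the value of a finite controller, and if not, what can it be?* Unlike the limit of exact value iteration, it is not specified in advance by an equation with a unique solution. It depends on the whole sequence of choices made along the way.

We address the question in two parts. We first show that the limit is finite-state for typical models. We then determine exactly which limiting values occur in general. The second result also answers Hauskrecht's question about the complexity of finding the limit.

## 2. The Incremental Linear-Function Method

### 2.1 Model and Controllers

A POMDP has states $S=\{1,\dots,n\}$ with $n\ge2$, finite sets $A$ of actions and $\Theta$ of observations, and a discount factor $0<\gamma<1$. Action $a$ has a reward vector $\rho_a$ and a stochastic transition matrix $T_a$. We write $T=(T_a)_{a\in A}$. The diagonal matrix $D_{a,o}$ holds the observation probabilities $P(o\mid s',a)$.

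Beliefs are row vectors, linear functions are column vectors, and $\|\cdot\|$ is the supremum norm. Taking action $a$ and continuing with $\alpha_o$ after observation $o$ gives the linear function

$$F_a\big((\alpha_o)_{o\in\Theta}\big)=\rho_a+\gamma T_a\sum_{o\in\Theta}D_{a,o}\alpha_o. \tag{1}$$

If every argument changes by at most $\epsilon$, the result changes by at most $\gamma\epsilon$.

A *finite-state controller* $C$ assigns to each memory state an action and, for each observation, a next memory state. Writing Equation 1 for every memory state gives a linear system with a unique solution. We call the vectors of this solution *controller vectors*, and write $V^C(b)$ for their maximum at $b$.

A finite set of vectors is *closed* if each member is obtained from members by Equation 1. By uniqueness, a closed set is the set of vectors of some controller.

### 2.2 Update Rule

Fix a finite grid $G$ of beliefs. The method maintains a set $\Gamma_t$ and the value function $\widehat V_t(b)=\max_{\alpha\in\Gamma_t}b\alpha$. The initial set $\Gamma_0$ consists of the vectors of a controller. A standard choice is the collection of *one-action policies*, each of which repeats a single action forever.

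For a triple $r=(b,a,o)\in G\times A\times\Theta$, let $\tau_r=bT_aD_{a,o}$ be the unnormalized next belief.

**Definition 1** *(Incumbents and candidates). The incumbent $\alpha_r^t$ is the member of $\Gamma_t$ that maximizes $\tau_r\alpha$. The candidates at $b\in G$ are the vectors $\beta^t_{b,a}=F_a\big((\alpha^t_{(b,a,o)})_o\big)$, one for each action.*

Ties between members of $\Gamma_t$ are broken by a fixed linear order, such as oldest first or lexicographic. Hence an incumbent can only be displaced by the vector just added. With the lexicographic order an incumbent is never redundant, so pruning redundant vectors changes nothing.

At step $t\ge1$ the method selects a grid point $b_t$, takes a candidate $\beta_t=\beta^{t-1}_{b_t,a}$ of largest value at $b_t$, and sets

$$\Gamma_t=\Gamma_{t-1}\cup\{\beta_t\}.$$

We call the resulting sequence a *run*. A run is *fair* if every grid point is selected infinitely often. All arithmetic is exact.

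### 2.3 Known Convergence Properties

Let $H$ be the exact Bellman mapping and $V^*$ the optimal value function. Every $\Gamma_t$ is closed. Therefore the vectors are bounded, $\widehat V_t\le H\widehat V_t\le V^*$, and $\widehat V_t$ increases to a limit $\widehat V_\infty$. Also

$$b_t\beta_t=(H\widehat V_{t-1})(b_t),\qquad\text{and }(H\widehat V_t)(b)\text{ increases to a limit }v(b). \tag{2}$$

In a fair run, $v(b)=\widehat V_\infty(b)$ for all $b\in G$.

This monotonicity argument is the basis of the convergence statements of Hauskrecht (2000), Spaan and Vlassis (2005), and Brantley, Mehri and Gordon (2021). Other work bounds the distance of point-based approximations from $V^*$ in terms of the density of the grid (Pineau, Gordon, & Thrun, 2006; Smith & Simmons, 2005). These results do not describe the limit for a given grid, show that the linear functions converge, or tell us when a run is close to its own limit.

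## 3. Limits for Typical Models

### 3.1 Finite-State Limits

Our first result says that the unbounded growth of the controller is usually inessential.

**Theorem 1** *(Finite-state limits). Fix $S,A,\Theta,\gamma$, the observation probabilities and the grid $G$. There is a polynomial $P$ in the transition probabilities, not identically zero on stochastic matrices, with the following property. If $P(T)\ne0$, then for all rewards and all runs:*

1. *The sequence $(\beta_t)$ has finitely many accumulation points. Their number is bounded in terms of $|S|,|A|,|\Theta|,|G|$ alone.*
2. *For every finite set $X$ of beliefs, in particular for $X=G$, there is a finite-state controller $C$ with $V^C\le\widehat V_\infty$ everywhere and $V^C=\widehat V_\infty$ on $X$.*

The condition $P(T)\neq0$ holds on an open dense set of full measure. If it holds for a rational model, then $\widehat V_\infty$ is rational at every rational belief.

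The proof, given in the Appendix, starts from a count. The method effectively stores only its incumbents, a bounded amount of real data. By Equation 2, however, every late vector nearly satisfies an extra linear equation, $b_t\beta_t=v(b_t)$. A long stretch of a run is therefore an overdetermined system, and we expect the discrete choices made during the stretch to determine its outcome.

There are two obstacles. All the equations are built from the same matrices, so they need not be independent. We handle this by induction on the rows of the transition matrices. In addition, an incumbent may survive for an arbitrarily long time while others change. We handle this by compressing such periods into controller fragments of bounded size.

The proof of part 1 uses only three properties: boundedly many vectors are stored, each new vector is obtained from stored ones by Equation 1, and its value at its own grid point converges. It therefore also applies to the vectors accepted by Perseus.

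Related genericity results are known for piecewise contractions (Gaivão & Pires, 2024) and for influence systems (Chazelle, 2012). Chazelle's work is the closest in spirit. It shows that influence systems can simulate Turing machines, yet become asymptotically periodic when their switching hyperplanes are randomly shifted. It also uses a recursive decomposition of time. Such shifts are not available here. The method compares a new vector with the incumbent it may replace, and these comparisons typically tend to ties however the model is perturbed.

### 3.2 A Stopping Test

A small improvement in one sweep need not mean that the run is near its limit. A new vector can beat an incumbent narrowly at one belief and differ from it greatly at others. The following test rules this out, using only the current incumbents and candidates.

**Definition 2** *(Margin test). Given $\epsilon>0$, call $\beta^t_{b,a}$ a contender if $b\beta^t_{b,a}\ge(H\widehat V_t)(b)-\gamma\epsilon$. The test passes at time $t$ with tolerance $\epsilon$ if, for every contender $\beta$ and every triple $r$,*

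$$\|\beta-\alpha^t_r\|\le(1-\gamma)\epsilon\qquad\text{or}\qquad \tau_r\beta<\tau_r\alpha_r^t-\gamma\epsilon .$$

**Theorem 2** *(Soundness). In any POMDP and any fair run, if the test passes at time $t$ with tolerance $\epsilon$, then for all $b\in G$,*

$$(H\widehat V_t)(b)\le\widehat V_\infty(b)\le(H\widehat V_t)(b)+\gamma\epsilon .$$

**Theorem 3** *(Convergence of linear functions). Fix $\gamma$, the rewards, positive observation probabilities and the number of grid points. For Lebesgue-almost every pair $(T,G)$ and every fair run:*

1. *The vectors computed at each grid point converge to a controller vector.*
2. *For every sufficiently small tolerance, the margin test passes at all sufficiently large times.*

To obtain accuracy $\epsilon$, we try the tolerances $\epsilon,\epsilon/2,\dots,\epsilon/2^t$ at step $t$ and stop when one passes. This rule is correct on every model and terminates on almost every model.

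## 4. Limits for Arbitrary Models

### 4.1 Possible Limiting Values

A real number is *left-computable* if it is the supremum of a computable sequence of rationals. Such a number need not be computable (Specker, 1949). For a rational model and grid, with computable choices of grid points and ties, $\widehat V_\infty(b)$ is clearly left-computable at every $b\in G$. This turns out to be the only restriction.

**Theorem 4** *(Arbitrary limits). Let $\gamma\in(0,1)$ be rational and let $0<\eta<1/10$. There are rational transition matrices on ten states, with all entries within $\eta$ of $1/10$, with the following property. Use a single observation and the grid $\{b^1,b^2\}$, where $b^i$ is concentrated on state $i$. Start from the one-action policies. Then for every left-computable number $y$ there are rational rewards for which every fair run satisfies $\widehat V_\infty(b^2)=y$. The same holds for Perseus started from these policies.*

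Thus the exceptional set in Theorem 1 cannot be removed, even for models whose transitions are almost uniform.

In the construction, updates at $b^1$ simulate a Turing machine at a geometrically shrinking scale. Since the choice of action is discontinuous, the machine can still write digits at full scale into a coordinate that does not affect the values at $b^1$. Updates at $b^2$ read that coordinate and retain the largest number written.

The affine encoding of a machine is standard (Koiran, Cosnard, & Garzon, 1994; Siegelmann & Sontag, 1995). A shrinking scale is used by Chazelle (2012), and the passage to stochastic matrices follows an idea of Turakainen (1969). Our task is to make a maximization over all actions and all stored vectors select exactly the next step of the machine.

### 4.2 Complexity

Hauskrecht (2000, Table 2 and Section 5.2) left open the complexity of finding the fixed-point solution of the incremental method. Taking this solution to be the limit that the method reaches, we obtain the following answer.

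**Theorem 5** *Fix the discount factor, transitions, grid and initial policies of Theorem 4, and update the two grid points alternately.*

1. *No algorithm, given rational rewards bounded by a suitable fixed constant, approximates $\widehat V_\infty(b^2)$ with error less than $1/4$.*
2. *For one fixed choice of rational rewards, the number of steps needed to come within $1/j$ of the limit has no computable upper bound in $j$.*

In particular, no computable stopping rule is both correct and terminating on all models.

This differs from the undecidability of comparing $V^*$ exactly with a threshold (Madani, Hanks, & Condon, 1999). The discounted optimal value can be approximated to any precision, because exact value iteration has error $O(\gamma^t)$.

### 4.3 Summary

Table 1 compares the two cases.

| Property | Almost every model and grid | Worst case |
|---|---|---|
| Limiting values on the grid | those of a finite-state controller | any left-computable number |
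| Vectors computed at a grid point | converge | need not converge |
| Distance to the limit | certified by the margin test | cannot always be certified |

Table 1: Limiting behavior of the incremental linear-function method.

## 5. Conclusions

### 5.1 Contributions

We have described the limit of the incremental linear-function method. Outside an algebraic hypersurface of transition probabilities, its values on the grid are attained with finite memory. For almost every model and grid, closeness to the limit can be certified by a simple test. Without a genericity assumption, the limiting values are exactly the left-computable numbers, and they cannot be approximated algorithmically.

### 5.2 Challenges and Future Directions

Our positive results give no rate of convergence, and the bound on accumulation points is very large. We do not know whether convergence is geometric for almost every model. Models with many zero transitions may lie in the exceptional set, so it would be useful to know which sparsity patterns preserve Theorem 1. Finally, Theorems 4 and 5 rely on exact arithmetic and concern the limit actually reached. They do not address the search for some other fixed point of the update.

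## Appendix A. Theorems and Proofs

### A.1 Registers and Blocks

Let $k=|G||A||\Theta|+1$. We represent a run by $k$ *registers* with contents $x_t=(x_t(1),\dots,x_t(k))$. All contents belong to $\Gamma_t$, and they include every incumbent at time $t$.

Step $t$ reads the arguments of Equation 1 from the registers. It writes $\beta_t$ into one register, chosen so that the others still contain all incumbents at time $t-1$. The only possible new incumbent is $\beta_t$, so the representation is maintained. The *description* of a step consists of its grid point, its action, the registers read and the register written. There are finitely many descriptions.

A *block* has $k$ input nodes, finitely many internal nodes, and a list of $k$ nodes designated as outputs. Each internal node $u$ has a grid point $b_u$, an action $a_u$, and a successor node $u_o$ for every observation $o$. Cycles are allowed. The *size* of a block is its number of internal nodes.

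For $J\subseteq\{1,\dots,k\}$, a *$J$-block* is a block whose $j$th output is internal for $j\in J$ and is the $j$th input for $j\notin J$. We *chain* blocks by identifying the inputs of each with the outputs of the preceding one. A $J$-block followed by a $J'$-block is a $(J\cup J')$-block.

A *solution* of a block assigns vectors to its nodes so that every internal node satisfies

$$\alpha_u=F_{a_u}\big((\alpha_{u_o})_o\big),\qquad b_u\alpha_u=v(b_u). \tag{3}$$

The block *carries $x$ to $y$* if it has a solution with inputs $x$ and outputs $y$.

A *null solution* of a $J$-block satisfies Equation 3 with the rewards and $v$ replaced by zero, and has zero inputs outside $J$. The block is *rigid* if every null solution has zero outputs. Rigidity does not depend on the rewards or on $v$. By subtraction, two solutions of a rigid $J$-block that have the same inputs outside $J$ have the same outputs.

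### A.2 Long Chains Are Rigid

**Lemma 1** *Let $\Phi_1,\dots,\Phi_{N+1}$ be linear maps from a space $U$ of dimension at most $N$ to itself. Let $\Psi_1(\theta),\dots,\Psi_{N+1}(\theta)$ be linear maps on $U$ that depend linearly on a finite-dimensional parameter $\theta$. Suppose that, for some $\theta_0$ and all $l$ and $x$, $\Psi_l(\theta_0)x=0$ implies $\Phi_lx=0$. Then for almost every $\theta$, the equations*

$$x_l=\Phi_lx_{l-1},\qquad\Psi_l(\theta)x_{l-1}=0\qquad(1\le l\le N+1)$$

*imply $x_{N+1}=0$.*

**Proof** Put $U_0=U$ and $U_l=\Phi_lU_{l-1}$. The dimensions do not increase, so $\dim U_l=\dim U_{l-1}$ for some $l\le N+1$. Then $\Phi_l$ is injective on $U_{l-1}$, and by assumption so is $\Psi_l(\theta_0)$.

The space $U_{l-1}$ does not depend on $\theta$. Hence $\Psi_l(\theta)$ is injective on it outside the zero set of a nonzero polynomial, namely a suitable minor. For such $\theta$ we get $x_{l-1}=0$, and therefore $x_{N+1}=0$. □

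**Lemma 2** *Let $L=(nk+1)^{n-1}$. Any chain of $L$ $J$-blocks is rigid for almost every $T$.*

**Proof** We allow all real matrices with unit row sums. The stochastic matrices have nonempty interior in this affine space.

Let $Z$ be the vector space of tuples $(\theta_a)_{a\in A}$ of rows with zero sums. Let $Z'\supset Z$ be the space of tuples of rows having a common sum, denoted $s(\theta)$. We parameterize $T$ by its last rows $h=(T_a(n,\cdot))_a$ and by the differences

$$E_i=\big(T_a(i,\cdot)-T_a(n,\cdot)\big)_a\in Z,\qquad 1\le i<n .$$

Consider assignments $(\delta_u)$ with zero inputs outside $J$. For an internal node put $z_u=\gamma\sum_oD_{a_u,o}\delta_{u_o}$. For $0\le m\le n-1$, let $(\mathrm S_m)$ be the following system, imposed at every internal node:

$$b_u\delta_u=0,\qquad
\delta_u(i)-\delta_u(n)=\begin{cases}E_{i,a_u}z_u,&1\le i\le m,\\ 0,&m<i<n.\end{cases}$$

We also consider, at every internal node, the equation

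$$\theta_{a_u}z_u=s(\theta)\,\delta_u(n). \tag{4}$$

Here $\theta$ ranges over $Z$ if $m<n-1$, and over $Z'$ if $m=n-1$. The null solutions are exactly the assignments satisfying $(\mathrm S_{n-1})$ and Equation 4 with $\theta=h$.

*Claim.* For any chain of $(nk+1)^m$ $J$-blocks and almost every $(E_1,\dots,E_m,\theta)$, the system $(\mathrm S_m)$ and Equation 4 force zero outputs.

The set of parameters for which this fails is semialgebraic by the Tarski–Seidenberg theorem. It is therefore measurable, and we may use Fubini's theorem.

For $m=0$, every internal $\delta_u$ is a constant vector with $b_u\delta_u=0$, so it is zero.

Let $m\ge1$. Cut the chain into $nk+1$ windows of $(nk+1)^{m-1}$ blocks each. For almost every $(E_1,\dots,E_m)$, each window has two properties.

* (a) The system $(\mathrm S_m)$ determines the internal vectors uniquely and linearly from the inputs. Indeed, the system is square, its determinant is a polynomial in $E_1,\dots,E_m$, and the case $m=0$ shows that it is nonzero when all $E_i=0$.
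* (b) The system $(\mathrm S_{m-1})$ and Equation 4 with $\theta=E_m$ force zero outputs. This is the induction hypothesis.

Fix such $E_1,\dots,E_m$. Using (a), let $\Phi_l$ map the inputs in $J$ of window $l$ to its outputs in $J$. Let $\Psi_l(\theta)$ map these inputs to the list of residuals of Equation 4 in that window. The maps $\Phi_l$ do not depend on $\theta$, and the maps $\Psi_l$ are linear in $\theta$.

Take $\theta_0=E_m$. Equation 4 then reads $E_{m,a_u}z_u=0$. Together with $(\mathrm S_m)$ it gives $\delta_u(m)=\delta_u(n)$, so $(\mathrm S_{m-1})$ holds. By (b), the outputs of the window vanish. Lemma 1 applies with $N=nk$, and Fubini's theorem proves the claim.

For $m=n-1$, the exceptional set is invariant under multiplying $\theta$ by a nonzero scalar. Since this set is null, so is its slice $s(\theta)=1$. Taking $\theta=h$ completes the proof. □

### A.3 Compressing Long Intervals

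Put $B_0=0$. For $1\le j\le k$, let $N_j$ be the number of blocks of size at most $B_{j-1}+1$, up to renaming of internal nodes, and put

$$B_j=LN_j^L(B_{j-1}+1)+B_{j-1}.$$

Call $T$ *regular* if, for every $J$, every chain of $L$ $J$-blocks of size at most $B_k$ each is rigid. This is a finite list of conditions. By Lemma 2, the nonregular $T$ form a semialgebraic null set. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak, Coste, & Roy, 1998). We take this polynomial as $P$ in Theorem 1.

Fix a run. Call $(x,y)$ a *limit $J$-transition* if there are times $s_i\le t_i$ with $s_i\to\infty$, $x_{s_i}\to x$ and $x_{t_i}\to y$, such that the set of registers written during $(s_i,t_i]$ is exactly $J$.

**Lemma 3** *If $T$ is regular and $(x,y)$ is a limit $J$-transition, then some $J$-block of size at most $B_{|J|}$ carries $x$ to $y$.*

**Proof** We use induction on $j=|J|$. For $j=0$ we have $x=y$, and the block with no internal nodes works.

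Let $j\ge1$, and call a $J$-block *small* if its size is at most $B_{j-1}+1$. Register contents are bounded, so we can always extract convergent subsequences.

Cut $(s_i,t_i]$ from the left into *rounds*. A round ends as soon as every register of $J$ has been written during it. We obtain $m_i\ge1$ rounds, followed by a remainder that writes a proper subset of $J$.

*Single rounds.* Suppose that one round is selected for each of infinitely many $i$, and that the contents at its beginning and at its end converge. Then a small block carries the first limit to the second.

To see this, pass to a subsequence on which the last step has a fixed description and the contents before that step converge. The earlier steps of the round write a fixed set of $j-1$ registers, so the induction hypothesis applies to them. The last step contributes one more node. This node satisfies Equation 3 by continuity and Equation 2.

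*The remainder.* Pass to a subsequence on which the remainder writes a fixed set $J'\subsetneq J$ and the contents after round $m_i$ converge to some $y'$. By induction, a $J'$-block of size at most $B_{j-1}$ carries $y'$ to $y$. It remains to carry $x$ to $y'$ by a $J$-block of size at most $LN_j^L(B_{j-1}+1)$.

If $m_i<L$ infinitely often, a chain of fewer than $L$ small blocks does this. So assume $m_i\ge L$ for all $i$.

*Finitely many limits.* Let $Y$ be the set of all limits, along subsequences of $i$, of the contents after round $l_i$, where $L\le l_i\le m_i$. Then $y'\in Y$.

Consider the $L$ rounds ending with round $l_i$. Taking limits shows that each $z\in Y$ is the output of a solution of a chain of $L$ small blocks. The inputs outside $J$ are those of $x$, since these registers are not written during $(s_i,t_i]$. Each such chain is rigid, so it accounts for at most one element of $Y$. Thus $|Y|\le N_j^L$.

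*Gluing.* For each $z\in Y$, take a subsequence defining it, and choose a $J$-block $K_z$ as follows.

1. If $l_i=L$ infinitely often, let $K_z$ be a chain of $L$ small blocks carrying $x$ to $z$.
2. Otherwise, the contents after round $l_i-1$ accumulate at some $z^-\in Y$. Let $K_z$ be a small block carrying $z^-$ to $z$.

Form a new block from $k$ new inputs and disjoint copies of the internal nodes of all the $K_z$. Consider an edge of $K_z$ that pointed to its input $c$. In case 1, or if $c\notin J$, redirect it to the new input $c$. Otherwise redirect it to output $c$ of $K_{z^-}$, which is an internal node.

Give the new inputs the values $x$, and keep the values of all internal nodes. Every redirected edge still leads to the same vector, so this is a solution. Designate the outputs of $K_{y'}$ as the outputs in $J$, and the new inputs as the other outputs. The result is a $J$-block of the required size that carries $x$ to $y'$. □

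### A.4 Finite-State Limits

**Proof of Theorem 1** If $P(T)\ne0$, then $T$ is regular. Let $J$ be the set of registers written infinitely often, and choose $t_0$ after which no other register is written. Cut $(t_0,\infty)$ into rounds.

For large $t$, take the last $L$ rounds completed by time $t$ and extend the last of them to $t$. This gives $L$ consecutive intervals, each writing exactly $J$, whose starting times tend to infinity with $t$.

By Lemma 3, every accumulation point of $(x_t)$ is therefore the output of a solution of a chain of $L$ $J$-blocks of size at most $B_k$ each. The inputs outside $J$ are those of $x_{t_0}$. By rigidity there are at most $N^L$ accumulation points, where $N$ is the number of blocks of size at most $B_k$. Since $\beta_t$ is a component of $x_t$, the set $\Delta$ of accumulation points of $(\beta_t)$ has at most $kN^L$ elements. This proves part 1.

Let $\delta\in\Delta$. Choose a subsequence on which $\beta_t\to\delta$, the description of step $t$ is fixed, and $x_{t-1}$ converges. Then $\delta=F_a((\alpha_o)_o)$, where each $\alpha_o$ is a limit of contents of one register. If that register is outside $J$, then $\alpha_o\in\Gamma_{t_0}$. If it is in $J$, its contents were created at times tending to infinity, so $\alpha_o\in\Delta$. Hence $\Gamma_t\cup\Delta$ is closed, in the sense of Section 2.1, for every $t\ge t_0$.

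The compact set $\overline\Gamma=\Delta\cup\bigcup_t\Gamma_t$ is the topological closure of $\bigcup_t\Gamma_t$, so $\widehat V_\infty(b)=\max_{\alpha\in\overline\Gamma}b\alpha$. For large $t$, the set $\Gamma_t\cup\Delta$ contains a maximizer for every $b\in X$. Its controller proves part 2. □

### A.5 The Margin Test

**Proof of Theorem 2** We show by induction on $u\ge t$ that $\|\alpha_r^u-\alpha_r^t\|\le\epsilon$ for every $r$. This is trivial for $u=t$.

If it holds at time $u$, then $\|\beta^u_{b,a}-\beta^t_{b,a}\|\le\gamma\epsilon$ for all $b$ and $a$. Suppose that the next vector is $\beta_{u+1}=\beta^u_{b,a}$. Its value at $b$ is $(H\widehat V_u)(b)\ge(H\widehat V_t)(b)$, so $\beta^t_{b,a}$ is a contender.

Fix $r$. If the first alternative of the test holds, then $\|\beta_{u+1}-\alpha_r^t\|\le\epsilon$. If the second holds, then $\tau_r\beta_{u+1}<\tau_r\alpha_r^t$, because $\tau_r$ is nonnegative with sum at most one. In that case the incumbent does not change. This completes the induction.

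Consequently $(H\widehat V_t)(b)\le(H\widehat V_u)(b)\le(H\widehat V_t)(b)+\gamma\epsilon$ for all $u\ge t$ and $b\in G$. Let $u\to\infty$. □

**Proof of Theorem 3** Almost every pair $(T,G)$ has two properties.

* (a) $T$ is regular for $G$. The exceptional set is semialgebraic, and its section at every $G$ is null.
* (b) Distinct controller vectors have distinct values at every $b\in G$ and at every $\tau_r$. For almost every $T$, all matrices $T_aD_{a,o}$ are invertible. For such $T$, a tie between two distinct vectors confines a grid point to a null subset of the simplex. There are countably many controllers, and their vectors are continuous in $T$, so Fubini's theorem applies.

Assume (a) and (b). By Section A.4, all members of $\overline\Gamma$ are controller vectors. The accumulation points of the vectors computed at $b$ all have value $v(b)$ at $b$. By (b) they coincide, so these vectors converge to a controller vector $\beta_b^\infty$. This proves part 1.

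In the same way, $\alpha_r^t$ converges to the unique maximizer $\alpha_r^\infty$ of $\tau_r\alpha$ on $\overline\Gamma$. Each candidate $\beta^t_{b,a}$ therefore converges to a controller vector $\beta^\infty_{b,a}$ with $b\beta^\infty_{b,a}\le v(b)$. Property (b) gives

$$\beta^\infty_{b,a}=\beta^\infty_b\ \text{ or }\ b\beta^\infty_{b,a}<v(b);\qquad\quad
\beta^\infty_b=\alpha^\infty_r\ \text{ or }\ \tau_r\beta^\infty_b<\tau_r\alpha^\infty_r .$$

Let $\epsilon$ be smaller than the gaps in all these finitely many strict inequalities. For large $t$, the only contenders at $b$ are candidates converging to $\beta^\infty_b$. Each eventually satisfies the first alternative of the test if $\beta^\infty_b=\alpha^\infty_r$, and the second otherwise. □

### A.6 Arbitrary Limits

**Proof of Theorem 4** Fix an even integer $K>2/(\gamma\eta)$.

*The machine.* We use a deterministic machine with two stacks. Its control states are consecutive integers starting at $0$. Its stack symbols are $0,\dots,m$, and the stacks are padded below with zeros. It has one instruction for every triple $a=(q,d_1,d_2)$ of a control state and two top symbols. The instruction replaces each top symbol by a word of length at most two, and moves to a control state $q'$. By keeping the parity of time in the control state, we arrange that $q'\ne q$.

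Each instruction also has a label, either *clear* or a number $\ell\in\{0,\dots,K\}$. The labels act on a number $w$, initially zero, by $w\mapsto0$ and $w\mapsto(w+\ell)/K$ respectively. The machine *publishes* a base-$K$ fraction $y'=0.c_1\dots c_i$ by executing consecutive instructions with labels

$$\textit{clear},\ c_i,\ \dots,\ c_1,\ K.$$

It can do so by popping digits prepared on a stack. All other steps have label *clear*. Immediately after a publication, $w=1+y'/K$. At all other times, $0\le w<1$.

Two-stack machines simulate Turing machines. We can therefore fix one machine that publishes $0$, then runs a program given on its first stack and publishes every fraction that the program prints. It never halts. Let $w_j$ be the value of $w$ after $j$ steps, and let $y$ be the supremum of the published fractions. Then

$$\sup_jw_j=1+y/K. \tag{5}$$

Every left-computable $y\in[0,1)$ arises from some program.

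*Encoding configurations.* Put $W=4m+1$, and encode a stack $d_0d_1\dots$ by $s=\sum_id_iW^{-i}$. Then $0\le s-d_0\le1/4$. Replacing the top symbol by a word $c_0\dots c_{l-1}$ is the affine map

$$s\mapsto\sum_{i<l}c_iW^{-i}+W^{1-l}(s-d_0).$$

A configuration is thus a point $\xi=(q,s_1,s_2)\in\mathbb R^3$, and instruction $a$ acts by a rational affine map $\xi\mapsto Q_a\xi+u_a$. Let $\xi_j$, $q_j$ and $a_j$ be the configuration, control state and applicable instruction after $j$ steps. Then $a_j$ is the unique integer point nearest to $\xi_j$.

Choose an integer $R$ with $\xi\cdot\xi\le R-1$ for all configurations. As a function of $a$,

$$2a\cdot\xi_j-a\cdot a-R=\xi_j\cdot\xi_j-R-(a-\xi_j)\cdot(a-\xi_j) \tag{6}$$

is uniquely maximized by $a_j$. Its maximum lies in $[-R,-1]$, where the lower bound comes from $a=0$.

*The actions.* Put $M=R+2$, and let $\kappa>0$ be a rational with $\kappa M<1$. The actions are the instructions and two more, *report* and *start*. Each action $a$ is given an affine map $f_a$ on points $x=(g,h,\sigma,\zeta,w,p,e)\in\mathbb R^9$, where $\zeta\in\mathbb R^3$. Table 2 lists the new coordinates.

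| Coordinate | Instruction $a$, from $q$ to $q'$ | *report* | *start* |
|---|---|---|---|
| $g$ | $\kappa\big(e+2a\cdot\zeta-(a\cdot a+R)\sigma\big)$ | $-1$ | $-1$ |
| $h$ | $-1$ | $\kappa(w+e)$ | $-1$ |
| $\sigma$ | $\kappa\sigma$ | $0$ | $1$ |
| $\zeta$ | $\kappa(Q_a\zeta+\sigma u_a)$ | $0$ | $\xi_0$ |
| $w$ | $(w+\ell)/K$, or $0$ for *clear* | $0$ | $0$ |
| $p$ | $Mq'/\kappa$ | $0$ | $Mq_0/\kappa$ |
| $e$ | $(\kappa p-Mq)/(q-q')$ | $-M$ | $0$ |

Table 2: The maps $f_a$.

Write $f_a(x)=f_a(0)+\Lambda_ax$. The absolute values of the entries of $\Lambda_a$ sum to at most $1/K+c\kappa$, where $c$ depends only on the machine. We take $\kappa$ small enough that this is less than $\gamma\eta$.

*The POMDP.* Let $\iota:\mathbb R^9\to\mathbb R^{10}$ append minus the sum of the coordinates. Let $\pi:\mathbb R^{10}\to\mathbb R^9$ subtract the mean from every coordinate and drop the last one. Let $U$ be the $10\times10$ matrix with all entries $1/10$. Define

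$$T_a=U+\gamma^{-1}\iota\Lambda_a\pi,\qquad\rho_a=\iota f_a(0).$$

The entries of $\iota$ and $\pi$ have absolute value at most one, so the entries of $T_a$ are within $\eta$ of $1/10$. The rows sum to one because $\pi\mathbf 1=0$. The program affects only the rewards of *start*. Since $U\iota=0$ and $\pi\iota=I$,

$$\rho_a+\gamma T_a\iota x=\iota f_a(x).$$

We identify $x$ with $\iota x$. An update at $b^1$ then maximizes the coordinate $g$ of $f_a(x)$ over all actions $a$ and stored vectors $x$. An update at $b^2$ maximizes the coordinate $h$.

*The initial vectors.* The vector of a one-action policy is the unique fixed point of its map. Let $z_0$ be the constant value of *start*, and put $z_{j+1}=f_{a_j}(z_j)$. By induction, $z_j$ has coordinates

$$h=-1,\quad\sigma=\kappa^j,\quad\zeta=\kappa^j\xi_j,\quad w=w_j,\quad p=Mq_j/\kappa,\quad e=0.$$

Call a vector *inert* if $\sigma=0$, $\zeta=0$, $e=-M$ and $w\le2$. The fixed point of an instruction is inert: it has $\sigma=0$, $\zeta=0$ and $p=Mq'/\kappa$, hence $e=-M$, and $w$ equals $0$ or $\ell/(K-1)$. Every image of *report* is inert. So $\Gamma_0$ consists of $z_0$ and inert vectors, and all of them have $h<0$.

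*The run.* Suppose that the stored vectors are $z_0,\dots,z_j$ together with inert vectors.

Consider an update at $b^1$. By Equation 6, $a_j$ is the unique best instruction to apply to $z_j$, and it gives $g\ge-R\kappa^{j+1}$. Every other choice is strictly worse, because $\kappa R<1$:

* an instruction applied to $z_i$ with $i<j$ gives $g\le-\kappa^{i+1}\le-\kappa^j$;
* an instruction applied to an inert vector gives $g=-\kappa M$;
* *report* and *start* give $g=-1$.

The update therefore adds $z_{j+1}$.

Consider an update at $b^2$. Applying *report* to $z_i$ gives $h=\kappa w_i\ge0$, and every other choice gives $h<0$. The update therefore adds an inert vector with $h=\kappa\max_{i\le j}w_i$.

Both updates preserve the assumed form of the stored set. By Equation 5, every fair run has $\widehat V_\infty(b^2)=\kappa(1+y/K)$.

Now replace each $\rho_a$ by $(K/\kappa)\rho_a-K(1-\gamma)\mathbf 1$. Every vector $\alpha$ becomes $(K/\kappa)\alpha-K\mathbf 1$, and no choice changes. The limit is then $y$. A further constant shift of the rewards adds any integer, which gives all left-computable numbers.

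*Perseus.* A stage of Perseus builds a new set from the old one. It updates one grid point, and continues while some grid point has a lower value than in the old set. At each update it keeps the better of the new vector and the old maximizer at that point.

We argue before the final rescaling. The initial value at both grid points is $-\kappa M>-1$. Every $z_j$ has $h=-1$, and every image of *report* has $g=-1$. So the vector kept for one point never suffices for the other, and both points are updated in every stage. By the comparisons above, the set after stage $j\ge1$ consists of $z_j$ and an image of *report* with $h=\kappa\max_{i<j}w_i$. The limit at $b^2$ is the same. □

**Proof of Theorem 5** Given a Turing machine, use a program that simulates it and prints $1/2$ if it halts. The rewards are computable from this program. They are bounded by a fixed constant because $\xi_0$ is bounded. The limit is $1/2$ if the machine halts and $0$ otherwise, which proves part 1.

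For part 2, take a left-computable $y$ that is not computable. Each $\widehat V_t(b^2)$ is a computable rational, so a computable bound on the number of steps would make $y$ computable. □
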